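# Accelerated Multi-Anchor Descent: The Exact Trade-off Between Acceleration and Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how accurately a smooth convex function can be minimized with $k$ inexact gradients when all that is known about the errors is how much they cancel: any $m$ consecutive errors sum to a vector of norm at most $\varphi(m)$. No randomness or independence is assumed. The answer is an explicit sum over dyadic time scales, and it extends to Hölder-smooth and non-smooth objectives. It shows that acceleration and noise tolerance can conflict. When the errors have bounded partial sums, the optimal rate is $k^{-4/5}$, although it is $k^{-2}$ without errors and $k^{-1}$ without curvature. When $\varphi(m)=\sqrt m$, the optimal rate is $\log k/\sqrt k$, so the usual martingale assumption is worth exactly one logarithm.

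The optimal method anchors each mirror step to the past at every time scale. A variant needs no knowledge of the smoothness or of the errors. We also prove that Accelerated Extra-Gradient Descent, with its noiseless step sizes, converges under persistent noise on every compact domain.

## 1 Introduction

The gradients available to a first-order method are seldom exact. For an $L$-smooth convex function on a set of radius $R$, two guarantees are classical. If each error has norm at most $\sigma$, then $k$ queries give accuracy $O(LR^2/k^2+\sigma R)$ [4]. If the errors are also conditionally unbiased, the second term improves to $\sigma R/\sqrt k$ [15]. In both cases the rate is the noiseless rate plus the rate for a linear objective.

When Diakonikolas and Orecchia introduced Accelerated Extra-Gradient Descent (AXGD) [6], their experiments suggested a more complicated picture. They asked for a systematic study of the trade-off between acceleration and noise tolerance. They also asked whether restarts help, and why AXGD tolerates noise on the simplex better than gradient descent and Nesterov's method.

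Many errors fall between the two classical models, because they cancel over time without being conditionally unbiased. We study all such errors at once. The oracle answers the $t$-th query $x$ with $\nabla f(x)+\xi_t$, subject only to

$$
\Big\|\sum_{t\in I}\xi_t\Big\|_*\le \varphi(|I|)\quad\text{for every interval } I \text{ of consecutive queries.}\tag{1}
$$

We call this a *$\varphi$-oracle*. The errors may depend on $f$ and on the queries. We assume that $\varphi>0$ is nondecreasing and that $\varphi(m)/m$ is nonincreasing. This loses at most a factor of two, since the largest sum over intervals of length at most $m$ is subadditive in $m$.

The main examples have $\varphi(m)=\sigma m^H$. Bounded errors give $H=1$. Uncorrelated noise gives $H=1/2$ in root mean square, and long-range dependent noise gives $H>1/2$. A quantizer with error feedback and bounded residuals $r_t$ produces $\xi_t=r_{t-1}-r_t$, and hence $H=0$.

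**Our Main Contributions.** Throughout, $k$ and $N$ are powers of two, which affects only constants. For $N\le k$, define

$$
\Gamma_k(N)=\frac1k\sum_{n\in\{1,2,4,\dots,N\}}\sqrt n\;\varphi(k/n).
$$

Consider convex functions with $\|\nabla f(x)-\nabla f(y)\|_*\le L_\nu\|x-y\|^\nu$, where $\nu\in[0,1]$. Their optimal error after $N$ exact queries is of order

$$
\alpha(N)=\frac{L_\nu R^{1+\nu}}{N^{(1+3\nu)/2}}.
$$

Let $\mathcal E_k$ be the minimax expected error of randomized methods that make $k$ feasible queries to a $\varphi$-oracle for such a function on a Euclidean ball of radius $R$. We take the supremum over the dimension.

**Theorem 1.1.** *There is a universal $c>0$ such that, for all $k,\nu,L_\nu,R$ and $\varphi$,*

$$
c\min_{N\le k}\big\{\alpha(N)+R\,\Gamma_k(N)\big\}\;\le\;\mathcal E_k\;\le\;4\min_{N\le k}\big\{\alpha(N)+R\,\Gamma_k(N)\big\}.
$$

*The upper bound is attained by a deterministic method.*

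For smooth functions and $\varphi(m)=\sigma m^H$, the dependence on $k$ is as follows. The middle column is what one obtains by averaging repeated queries and applying the bounded-error guarantee of [3, 4].

| Errors | Batching with [3, 4] | Optimal rate |
|---|---|---|
| $H=0$ | $k^{-2/3}$ | $k^{-4/5}$ |
| $0<H<1/2$ | $k^{-2(1-H)/(3-H)}$ | $k^{-4(1-H)/(5-2H)}$ |
| $H=1/2$ | $k^{-2/5}$ | $k^{-1/2}\log k$ |
| $1/2<H\le1$ | $k^{-2(1-H)/(3-H)}$ | $k^{-(1-H)}$ |

For fixed $H>1/2$, the full rate is $LR^2/k^2+\sigma Rk^{H-1}$, and there is no trade-off. For $H<1/2$, curvature and noise interact. At $H=0$,

$$
\mathcal E_k\asymp\frac{LR^2}{k^2}+(LR^2)^{1/5}\Big(\frac{\sigma R}{k}\Big)^{4/5}+\frac{\sigma R}{k},
$$

and the middle term eventually dominates both of the others.

**Other Technical Contributions.** The upper bound holds in any norm with a strongly convex prox-function, including on unbounded domains.

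For $\mu$-strongly convex functions with condition number $\kappa$, restarts give the optimal noise term. It is $\sqrt\kappa\,\sigma^2/(\mu k^2)$ at $H=0$ and $\sigma^2\log^2(2\kappa)/(\mu k)$ at $H=1/2$.

On bounded domains, a version that knows only $R$ and $k$ attains the bound of Theorem 1.1 up to logarithmic factors and negligible additive terms. Finally, unmodified AXGD converges on every compact domain whenever the errors obey the law of large numbers.

### 1.1 Related Work

Conditions on sums of consecutive errors go back to the asymptotic theory of stochastic approximation [13, 23]. Lu, Meng and De Sa [16] use a condition of this kind to analyze example orderings for non-accelerated SGD. Koloskova et al. [12] study gradient descent with linearly correlated noise. With bounded residuals, the usual perturbed-iterate analysis of error feedback [20] gives noise terms of order $k^{-2/3}$ and $\kappa\sigma^2/(\mu k^2)$. We know of no earlier minimax characterization under (1).

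Cohen, Diakonikolas and Orecchia [3] show that noise does not accumulate on bounded domains for a close relative of AXGD. With noiseless step sizes, their bound retains a non-vanishing term. Trade-offs with acceleration are known for other oracles, namely $(\delta,L)$-oracles [5] and relative errors [22].

We use several existing ideas:

- The averaging scheme is that of [15, 21], and its analysis follows the gap argument of [6].
- Hölder terms are bounded by quadratics as in [19], and restarts follow [8].
- Regularization with several centers appears, for a different purpose, in [1].
- Step sizes driven by the movement of the iterates come from [2, 7]. See [11] for universal acceleration under unbiased noise.
- Lemma 2.3 is a discrete version of the Haar approach to pathwise integration [9].
- The lower bound uses a smoothed maximum of affine functions [10, 18] and a random rotation [24].

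The new ingredients are anchors that control every Haar scale of the trajectory, and an oracle that withholds and repays information at all scales simultaneously.

### 1.2 Preliminaries

Let $X$ be a closed convex set, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. The convex function $f$ has a minimizer $x^*\in X$, and $f^*=f(x^*)$. When $\nu=0$, $\nabla f$ denotes a fixed choice of subgradient, so Lipschitz functions are included.

We write $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. The Hölder condition gives

$$
D_f(u,v)\le \frac{L_\nu}{1+\nu}\|u-v\|^{1+\nu}.
$$

The prox-function $\psi$ is differentiable and $1$-strongly convex on $X$. Its conjugate satisfies $\nabla\psi^*(z)=\arg\max_{u\in X}\{\langle z,u\rangle-\psi(u)\}$. The initial point satisfies $D_\psi(x^*,x_0)\le R^2/2$.

We will use summation by parts in the following form. If $0\le a_p\le\dots\le a_q$, then $\sum_{t=p}^q a_t\xi_t$ is a nonnegative combination of the sums $\sum_{t=s}^q\xi_t$, with total weight $a_q$.

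## 2 Accelerated Multi-Anchor Descent

The method runs for $N=2^J$ iterations, with $a_t=t$ and $A_t=t(t+1)/2$. At each scale $j\in\{0,\dots,J\}$, divide time into blocks

$$
B_{j,i}=\{(i-1)2^j+1,\dots,i2^j\},\qquad 0\le i\le N/2^j.
$$

Set $v_s=x_0$ for $s\le0$. Each block with $i\ge1$ has a weight $\lambda_{j,i}>0$, chosen before the block begins. Write $i_j(t)=\lceil t/2^j\rceil$.

> **Accelerated Multi-Anchor Descent (AMAD).** For $t=1,\dots,N$:
> $$
> \begin{aligned}
> \hat x_t&=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},\qquad g_t=\nabla f(\hat x_t)+\eta_t,\\
> v_t&=\arg\min_{u\in X}\Big\{a_t\langle g_t,u\rangle+\sum_{j=0}^J\frac{\lambda_{j,i_j(t)}}{4^j}\sum_{s\in B_{j,i_j(t)-1}}D_\psi(u,v_s)\Big\},\\
> x_t&=\frac{A_{t-1}x_{t-1}+a_tv_t}{A_t}.
> \end{aligned}
> $$

Given $k$ queries, we take $g_t$ to be the average of $b=k/N$ consecutive replies at $\hat x_t$, so $\eta_t$ is the average of their errors. Each iteration needs one evaluation of $\nabla\psi^*$. Only the block sums of $\nabla\psi(v_s)$ must be stored, which takes $O(\log N)$ vectors.

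With scale $j=0$ alone, this is a standard accelerated method. Its analysis controls the distance between consecutive points $v_t$, but not slower oscillations, with which the errors can align. The remaining anchors damp those oscillations.

For each block, define

$$
\bar v_{j,i}=2^{-j}\sum_{t\in B_{j,i}}v_t,\qquad
d_{j,i}=2^{-j}\sum_{t\in B_{j,i}}D_\psi(x^*,v_t),\qquad
\delta_{j,i}=\|\bar v_{j,i}-\bar v_{j,i-1}\|.
$$

Sums over $i$ run over $1\le i\le N/2^j$.

### 2.1 Approximate Optimality Gap

Let $\Lambda=N^2\alpha(N)/R^2$.

**Lemma 2.1.**

$$
A_N(f(x_N)-f^*)\le\sum_{t=1}^Na_t\langle g_t-\eta_t,v_t-x^*\rangle+\Lambda\Big(R^2+\sum_i\delta_{0,i}^2\Big).
$$

*Proof.* Expand $f(x_t)$ around $\hat x_t$ and substitute the definition of $x_t$. Convexity, applied at $x_{t-1}$ and at $x^*$, gives

$$
A_tf(x_t)\le A_{t-1}f(x_{t-1})+a_tf^*+a_t\langle\nabla f(\hat x_t),v_t-x^*\rangle+A_tD_f(x_t,\hat x_t).
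$$

We have $\|x_t-\hat x_t\|=(a_t/A_t)\delta_{0,t}$ and $2^\nu\le1+\nu$. The last term is therefore at most $L_\nu N^{1-\nu}\delta_{0,t}^{1+\nu}$.

Apply $\delta^{1+\nu}\le r^{\nu-1}(\delta^2+r^2)$ with $r=R/\sqrt N$. This bounds the last term by $\Lambda(\delta_{0,t}^2+R^2/N)$. Summing over $t$ proves the claim. ∎

### 2.2 The Effect of the Anchors

**Lemma 2.2.**

$$
\sum_{t=1}^Na_t\langle g_t,v_t-x^*\rangle\le\sum_{j=0}^J\sum_i\lambda_{j,i}\Big(d_{j,i-1}-d_{j,i}-\tfrac12\delta_{j,i}^2\Big).
$$

*Proof.* The optimality condition for $v_t$ and the three-point identity give

$$
a_t\langle g_t,v_t-x^*\rangle\le\sum_j\frac{\lambda_{j,i_j(t)}}{4^j}\sum_{s\in B_{j,i_j(t)-1}}\big[D_\psi(x^*,v_s)-D_\psi(x^*,v_t)-D_\psi(v_t,v_s)\big].
$$

Fix $j$ and sum its terms over $t\in B_{j,i}$. The result is $\lambda_{j,i}$ times an average over the $4^j$ pairs $(s,t)$. The first two divergences average to $d_{j,i-1}-d_{j,i}$. By strong convexity and Jensen's inequality, the third averages to at least $\delta_{j,i}^2/2$. ∎

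### 2.3 Decomposition of the Errors

The negative terms in Lemma 2.2 match the Haar expansion of the error term. Let

$$
W_{j,i}=\sum_{t\in B_{j,i}}a_t\eta_t,\qquad Q_j^2=\sum_i\|W_{j,i}\|_*^2.
$$

**Lemma 2.3.** *There are $c_{j,i}\ge0$ with $\sum_ic_{j,i}^2\le Q_j^2/2$ such that*

$$
\Big|\sum_{t=1}^Na_t\langle\eta_t,v_t-x^*\rangle\Big|\le Q_J\|\bar v_{J,1}-x^*\|+\sum_{j<J}\sum_ic_{j,i}\delta_{j,i}.
$$

*Proof.* Put $T_j=\sum_i\langle W_{j,i},\bar v_{j,i}-x^*\rangle$. The left side is $|T_0|$, and $|T_J|\le Q_J\|\bar v_{J,1}-x^*\|$. Merging blocks in pairs gives

$$
T_j-T_{j+1}=\frac12\sum_{i\text{ even}}\langle W_{j,i}-W_{j,i-1},\;\bar v_{j,i}-\bar v_{j,i-1}\rangle.
$$

Take $c_{j,i}=\frac12\|W_{j,i}-W_{j,i-1}\|_*$ for even $i$, and $c_{j,i}=0$ for odd $i$. ∎

### 2.4 Convergence of AMAD

**Theorem 2.4.** *Let $q_0,\dots,q_J>0$, and set $\lambda_{j,i}=q_j/R+2\Lambda\,\mathbf 1\{j=0\}$. For every sequence of errors,*

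$$
f(x_N)-f^*\le4\alpha(N)+\frac R{N^2}\sum_{j=0}^J\Big(q_j+\frac{Q_j^2}{q_j}\Big).
$$

*Proof.* Combine the three lemmas. Put $M_j^2=\sum_i\delta_{j,i}^2$ for $j<J$, and $M_J=\|\bar v_{J,1}-x^*\|$.

The terms $d_{j,i}$ telescope. Moreover, $d_{j,0}\le R^2/2$ and $d_{J,1}\ge M_J^2/2$. Hence the weight $q_j/R$ and the errors at scale $j$ together contribute at most

$$
\frac{q_j}{2R}(R^2-M_j^2)+Q_jM_j\le\frac R2\Big(q_j+\frac{Q_j^2}{q_j}\Big).
$$

The additional weight $2\Lambda$ and the last term of Lemma 2.1 together contribute at most $2\Lambda R^2$. Divide by $A_N\ge N^2/2$. ∎

**Corollary 2.5.** *With $k$ queries to a $\varphi$-oracle and $q_j=\sqrt{N/2^j}\cdot N\varphi(2^jb)/b$,*

$$
f(x_N)-f^*\le4\alpha(N)+2R\,\Gamma_k(N).
$$

*If (1) holds only in root mean square, the same bound holds in expectation.*

*Proof.* Summation by parts gives $\|W_{j,i}\|_*\le N\varphi(2^jb)/b$, so $Q_j\le q_j$. In the root-mean-square case, Minkowski's inequality gives $\mathbb EQ_j^2\le q_j^2$. Substituting $n=N/2^j$ shows that $\sum_jq_j=N^2\Gamma_k(N)$. ∎

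Taking $\psi=\frac12\|\cdot\|_2^2$ and the best $N$ proves the upper bound in Theorem 1.1. Appendix A.1 extends the corollary to one pass over an ordered data set.

### 2.5 Strongly Convex Minimization: Restarts

Let the norm be Euclidean and $\psi=\frac12\|\cdot\|_2^2$. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Let $N_\kappa$ be the smallest power of two that is at least $12\sqrt\kappa$.

**Theorem 2.6.** *For $k\ge4N_\kappa$, restarted AMAD uses at most $k$ queries to a $\varphi$-oracle and returns $x$ with*

$$
f(x)-f^*\le\frac{\mu R^2}2e^{-k/N_\kappa}+\frac{1024\,\Gamma_k(N_\kappa)^2}\mu.
$$

*Proof.* Every stage uses $N=N_\kappa$. Suppose that a stage has $k'$ queries and starts within distance $r$ of $x^*$. By Corollary 2.5, its error is at most

$$
\frac{4Lr^2}{N^2}+2r\Gamma_{k'}(N)\le\frac\mu2r_+^2,\qquad\text{where}\quad r_+^2=\frac{r^2}8+\frac{64\,\Gamma_{k'}(N)^2}{\mu^2}.
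$$

By strong convexity, $r_+$ is a valid radius for the next stage.

Run $k/(2N)$ stages with $N$ queries each, followed by stages with $N,2N,\dots,k/4$ queries. The $i$-th stage from the end has $k'\ge k/2^{i+1}$, so $\Gamma_{k'}(N)\le2^{i+1}\Gamma_k(N)$. Unroll the recursion, using $\sum_{i\ge1}8^{1-i}4^{i+1}=32$ and $\sqrt8\ge e$. ∎

### 2.6 Unknown Smoothness and Unknown Errors

Assume now that $D_\psi(u,v)\le R^2/2$ for all $u,v\in X$. Each scale can then learn its weight from its own movement. Fix $\lambda>0$ and set

$$
\lambda_{j,1}=\lambda,\qquad\lambda_{j,i+1}=\lambda_{j,i}\Big(1+\frac{\delta_{j,i}^2}{2R^2}\Big).\tag{2}
$$

**Theorem 2.7.** *With the weights (2), for every $\nu\in[0,1]$ and every sequence of errors,*

$$
f(x_N)-f^*\le\lambda R^2+8\ell\,\alpha(N)+\frac{6\sqrt\ell\,R}{N^2}\sum_{j=0}^JQ_j,
$$

*where $\ell=\ln\big(e+(16\Lambda+2\max_jQ_j/R)/\lambda\big)$. For a $\varphi$-oracle, the last term is at most $6\sqrt\ell\,R\,\Gamma_k(N)$.*

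*Proof.* Fix $j$ and omit it from the notation. Since $0\le d_i\le R^2/2$, summation by parts and (2) give

$$
\sum_i\lambda_i\big(d_{i-1}-d_i-\tfrac12\delta_i^2\big)\le\frac{\lambda R^2}2-\frac14\sum_i\lambda_i\delta_i^2.
$$

We have $\delta_i\le R$, and $\ln(1+u)\ge2u/3$ on $[0,\frac12]$. Taking logarithms in (2) therefore gives, for every $\theta>0$,

$$
\sum_{i:\lambda_i<\theta}\delta_i^2\le3R^2\ln(e+2\theta/\lambda).\tag{3}
$$

Take $\theta=Q/R$; the case $Q=0$ is trivial. For indices with $\lambda_i<\theta$, use Cauchy–Schwarz and (3). For the others, use $c_i\delta_i-\theta\delta_i^2/8\le2c_i^2/\theta$. This yields

$$
\sum_i\big(c_i\delta_i-\tfrac18\lambda_i\delta_i^2\big)\le3\sqrt\ell\,RQ.
$$

At scale zero, the other half of the negative term absorbs the discretization error. By (3) with $\theta=8\Lambda$,

$$
\Lambda R^2+\sum_i(\Lambda-\lambda_i/8)\delta_i^2\le4\ell\Lambda R^2.
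$$

Finally, $Q_J\|\bar v_{J,1}-x^*\|\le RQ_J$. Add these bounds, divide by $A_N$, and use $J+1\le N^2$. ∎

Since $1/\lambda$ enters only through a logarithm, $\lambda$ can be polynomially small in $k$. If $\varphi(m)/\sqrt m$ is nondecreasing, then $\Gamma_k(k)\le(1+\log_2k)\Gamma_k(1)$, so the choice $N=k$ is optimal up to logarithms. Appendix A.2 removes the choice of $N$ for general $\varphi$.

## 3 Lower Bounds

The oracle below withholds each coordinate of the gradient until a scheduled time. It then repays the withheld amounts in reverse order. Repayment involves only directions that have already been released, and it makes the errors cancel over long intervals. The oracle can therefore use its error budget at many scales at once.

For $H=1/2$, the resulting pattern resembles the matrix $(1/(l-i))_{l\ne i}$. That matrix has bounded norm, while its triangular half has logarithmic norm [14].

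### 3.1 Choice of Scales

Let $N=2^J\le k$ and $b=k/N$. For $0\le j\le J$, put $b_j=2^jb$ and $r_j=\varphi(b_j)/\sqrt{b_j}$. Then $\sum_jr_j=\sqrt k\,\Gamma_k(N)$.

**Proposition 3.1.** *There is a set $\mathcal J\subseteq\{0,\dots,J\}$ such that*

$$
\sum_{j\in\mathcal J}r_j\ge\frac1{12}\sum_{j=0}^Jr_j,
\qquad
\sum_{j\in\mathcal J}\varphi(b_j)\min\{1,m/b_j\}\le13\,\varphi(m)\quad\text{for all } m\ge1.
$$

*Proof.* Let $\beta=2^{-1/4}$ and $\mathcal J=\{j:r_j\ge\beta^{|j-l|}r_l\text{ for all }l\}$.

For each $i$, choose $j$ maximizing $\beta^{|i-j|}r_j$. The triangle inequality shows that $j\in\mathcal J$, and clearly $r_i\le\beta^{|i-j|}r_j$. Summing over $i$ proves the first claim, since $(1+\beta)/(1-\beta)<12$.

For the second claim, let $j_0$ be the largest element of $\mathcal J$ with $b_{j_0}\le m$. Let $j_1$ be the smallest with $b_{j_1}>m$. If either does not exist, the corresponding part of the sum is empty. Membership in $\mathcal J$ and the two monotonicity assumptions on $\varphi$ give

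$$
\varphi(b_j)\le\beta^{j_0-j}\varphi(b_{j_0})\le\beta^{j_0-j}\varphi(m)\qquad(j\le j_0),
$$

$$
\frac{\varphi(b_j)}{b_j}\le\beta^{j-j_1}\frac{\varphi(b_{j_1})}{b_{j_1}}\le\beta^{j-j_1}\frac{\varphi(m)}m\qquad(j\ge j_1).
$$

Sum both geometric series and use $2/(1-\beta)<13$. ∎

### 3.2 The Hard Instance

**Lemma 3.2.** *Let $0<R\le R_0$ and $\rho>0$. Suppose that either*

1. *$N\le k$ and $\rho\le\Gamma_k(N)/900$, or*
2. *$N=2k$.*

*Let $d$ be sufficiently large in terms of these parameters and $\varphi$. For every randomized $k$-query method whose queries and output $x_{\rm out}$ lie in the Euclidean ball of radius $R_0$ in $\mathbb R^d$, there are a convex $f$ and a $\varphi$-oracle such that:*

- *$\|\nabla f\|\le\rho\sqrt{2N}$ and $\nabla f$ is $(16N^2\rho/R)$-Lipschitz;*
- *$f$ is affine if $N=1$;*
- *$\min_{\|x\|\le R}f(x)\le-\rho R$, while $f(x_{\rm out})\ge-\rho R/2$ with probability at least $1/2$.*

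*Proof.* We treat case 1 first.

*The function.* For $j\in\mathcal J$, let

$$
\gamma_j=\frac{\theta\,\varphi(b_j)}{2^{j/2}b_j},
$$

where $\theta$ is chosen so that $\sum_{j\in\mathcal J}2^j\gamma_j=\rho\sqrt{2N}$. Equivalently, $\rho=\theta\sum_{j\in\mathcal J}r_j/\sqrt{2k}$. Proposition 3.1 and the assumption on $\rho$ give $\theta\le1/52$.

For $1\le i\le N$, define $p_i\in\mathbb R^{2N}$ by

$$
p_i(l)=\sum_{j\in\mathcal J}\gamma_j\mathbf 1\{i\le l<i+2^j\}.
$$

Its coordinates are nonnegative and sum to $G:=\rho\sqrt{2N}$, so $\|p_i\|\le G$. Put $\tau=\rho R/(4N)$ and $L'=16N^2\rho/R$, so that $G^2/L'=\tau/2$. Let

$$
h(y)=\max_{i\le N}\{\langle p_i,y\rangle-i\tau\},\qquad f_0(y)=\min_u\Big\{h(u)+\frac{L'}2\|u-y\|^2\Big\}.
$$

The Moreau envelope $f_0$ is convex and $L'$-smooth, and it is affine if $N=1$. It satisfies $h-\tau/4\le f_0\le h$. Its gradient $g=\nabla f_0(y)$ belongs to $\partial h(y-g/L')$, so $\|g\|\le G$. Evaluating at $-R\mathbf 1/\sqrt{2N}$ gives $\min_{\|y\|\le R}f_0(y)\le-\rho R$.

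Suppose that $y(l)=0$ for all $l\ge i$. At the point $y-g/L'$, piece $i$ is at least $-(i+\frac12)\tau$, while each later piece is at most $-(i+1)\tau$. Therefore

$$
\nabla f_0(y)\in\operatorname{conv}\{p_1,\dots,p_i\},\qquad f_0(y)\ge-N\tau-\frac\tau4\ge-\frac{5}{16}\rho R.\tag{4}
$$

Let $U=(e_1,\dots,e_{2N})$ be a uniformly random orthonormal frame in $\mathbb R^d$, and set $f(x)=f_0(U^\top x)$.

*An idealized oracle.* Denote the queries by $u_1,\dots,u_k$. Query $t$ belongs to phase $i=\lceil t/b\rceil$. Let $y_t$ be $U^\top u_t$ with its coordinates $l\ge i$ replaced by zero. Put $c_t=\nabla f_0(y_t)$, and put $c_t=0$ for $t\notin[1,k]$. For every integer $t$, define

$$
\zeta_t(l)=\begin{cases}-c_t(l),&t\le lb,\\ c_{2lb+1-t}(l),&t>lb.\end{cases}\tag{5}
$$

The idealized reply is $U(c_t+\zeta_t)$. The second line of (5) refers only to earlier queries. In phase $i$, the reply lies in the span of $e_1,\dots,e_{i-1}$ and can be computed from those vectors and the queries.

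*The errors cancel.* By (4), we can write $c_t=\sum_{j\in\mathcal J}c^j_t$, where $0\le c^j_t(l)\le\gamma_j$, and $c^j_t(l)=0$ for $t\le(l-2^j)b$. Define $\zeta^j$ from $c^j$ by (5).

For fixed $l$, the sequence $t\mapsto\zeta_t^j(l)$ is bounded in absolute value by $\gamma_j$. It is supported in the interval

$$
\big((l-2^j)b,\;(l+2^j)b\big]
$$

and is antisymmetric about $lb+\frac12$. Its total is zero, and its sum over any interval is at most $\gamma_jb_j$ in absolute value.

Each time $t$ lies in at most $2^{j+1}$ of these support intervals, so $\|\zeta_t^j\|\le2^{(j+1)/2}\gamma_j$. Now let $I$ be an interval of length $m$. Coordinate $l$ sums to zero over $I$ unless its support interval contains an endpoint of $I$. This happens for at most $2^{j+2}$ coordinates. The two estimates give

$$
\Big\|\sum_{t\in I}\zeta^j_t\Big\|\le2\cdot2^{j/2}\gamma_j\min\{m,b_j\}=2\theta\,\varphi(b_j)\min\{1,m/b_j\}.
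$$

Summing over $j$ and applying Proposition 3.1,

$$
\Big\|\sum_{t\in I}\zeta_t\Big\|\le26\,\theta\,\varphi(m)\le\frac{\varphi(m)}2.\tag{6}
$$

*The actual oracle.* Regard the output as a point $u_{k+1}$ in phase $N$. Under the idealized oracle, a point in phase $i$ is a function of the method's randomness and of $e_1,\dots,e_{i-1}$. Conditionally on these, each later $e_l$ is a uniform unit vector in their orthogonal complement. Hence

$$
\mathbb E\|U^\top u_t-y_t\|^2\le\frac{2NR_0^2}{d-N}.
$$

For large $d$, Markov's inequality shows that, with probability at least $1/2$,

$$
\|U^\top u_t-y_t\|\le\min\Big\{\frac{\varphi(k)}{2kL'},\frac{3\rho R}{16G}\Big\}\quad\text{for all }t\le k+1.\tag{7}
$$

The actual oracle gives the idealized replies until the inequality in (7) first fails. From that query on, it answers exactly. Before that query, its error differs from $U\zeta_t$ by at most $\varphi(k)/(2k)$. By (6) and $m\varphi(k)/k\le\varphi(m)$, it satisfies (1) on every run.

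On the event (7), the two oracles agree, and (4) gives $f(x_{\rm out})\ge-\rho R/2$. Some fixed $U$ therefore has this property with probability at least $1/2$ over the method's randomness.

*Case 2.* Take $b=1$, $\mathcal J=\{0\}$, $\gamma_0=G$ and $\zeta=0$. By (4), idealized reply $t$ lies in the span of $e_1,\dots,e_t$. Query $t$ still depends only on $e_1,\dots,e_{t-1}$, and the output only on $e_1,\dots,e_{N-1}$. The rest of the proof is unchanged. ∎

### 3.3 Optimality of AMAD

*Proof of the lower bound in Theorem 1.1.* The function in Lemma 3.2 has Hölder constant at most

$$
(L')^\nu(2G)^{1-\nu}\le16\rho R^{-\nu}N^{(1+3\nu)/2}.
$$

It is thus admissible if $\rho R\le\alpha(N)/16$, or if $N=1$. It forces an expected error of at least $\rho R/4$. Up to universal constants, we obtain

$$
\mathcal E_k\gtrsim R\Gamma_k(1),\qquad
\mathcal E_k\gtrsim\alpha(2k),\qquad
\mathcal E_k\gtrsim\min\{\alpha(N),R\Gamma_k(N)\}\quad(N\le k).
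$$

If $\alpha(1)<R\Gamma_k(1)$, the first inequality proves the theorem. Otherwise, let $N\le k$ be the largest power of two with $\alpha(N)\ge R\Gamma_k(N)$. Use the second inequality if $N=k$, and the third at $2N$ if $N<k$. In both cases,

$$
\mathcal E_k\gtrsim\alpha(2N)\ge\frac{\alpha(N)}4\ge\frac{\alpha(N)+R\Gamma_k(N)}8.\qquad∎
$$

**Theorem 3.3.** *Let $k\ge4N_\kappa$. On a Euclidean ball of radius at least $\Gamma_k(N_\kappa)/\mu$ and of sufficiently high dimension, every method making $k$ feasible queries has expected error $\Omega(\Gamma_k(N_\kappa)^2/\mu)$ for some $L$-smooth, $\mu$-strongly convex function and some $\varphi$-oracle.*

*Proof.* Let $N$ be the largest power of two not exceeding $\max\{1,\sqrt{\kappa/33}\}$. Apply Lemma 3.2 with $\rho=\Gamma_k(N)/900$ and $R=\rho/(2\mu)$. Set $F=f+\frac\mu2\|\cdot\|^2$. Oracles for $f$ and $F$ simulate each other with the same errors.

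If $N=1$, then $F$ is $\mu$-smooth. Otherwise, its smoothness is at most $(32N^2+1)\mu\le L$.

The minimum of $F$ is at most $-3\rho R/4$, while $F(x_{\rm out})\ge-\rho R/2$ with probability at least $1/2$. The expected error is therefore at least $\rho^2/(16\mu)$. Finally, $N_\kappa/N\le2^9$ and $\Gamma_k(2n)\le(1+\sqrt2)\Gamma_k(n)$, so $\rho\gtrsim\Gamma_k(N_\kappa)$. ∎

## 4 AXGD Under Persistent Noise

We now return to the experiment in [6]. Let $f$ be $L$-smooth, and let $X$ be compact with diameter $D$. Use the noiseless step sizes $a_t=(t+1)/(2L)$, with $A_t=\sum_{i=1}^ta_i$ and $z_0=\nabla\psi(x_0)$. With errors $\hat\xi_t$ and $\xi_t$ in its two queries, AXGD is

$$
\begin{aligned}
\hat x_t&=\frac{A_{t-1}x_{t-1}+a_t\nabla\psi^*(z_{t-1})}{A_t},&\hat z_t&=z_{t-1}-a_t(\nabla f(\hat x_t)+\hat\xi_t),\\
x_t&=\frac{A_{t-1}x_{t-1}+a_t\nabla\psi^*(\hat z_t)}{A_t},&z_t&=z_{t-1}-a_t(\nabla f(x_t)+\xi_t).
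\end{aligned}
$$

Write $|z|_X=\max_{u,v\in X}\langle z,u-v\rangle$ and $B=2LD^2+2\max_X|\nabla f|_X$. Gradient and error terms with nonpositive indices are zero.

The next theorem shows that AXGD averages the errors over a window of any length $m$, although $m$ does not appear in the algorithm.

**Theorem 4.1.** *For every sequence of errors and all integers $k,m\ge1$,*

$$
f(x_k)-f^*\le\frac{4LD_\psi(x^*,x_0)}{k^2}+\frac{4Bm}k+\frac2{mk}\sum_{t=1}^k\omega_t,
$$

*where*

$$
\omega_t=\frac1{a_k}\Big|\sum_{i=t-m}^{t-1}a_i\xi_i+a_t\hat\xi_t-a_{t-m}\hat\xi_{t-m}\Big|_X.
$$

*Proof.* Let $\Phi(z)=\psi^*(z)-\langle z,x^*\rangle+\psi(x^*)$. This function is convex, nonnegative and $1$-Lipschitz for $|\cdot|_X$, and $\Phi(z_0)=D_\psi(x^*,x_0)$. Put $s_t=a_t\nabla f(x_t)$ and $\hat s_t=a_t\nabla f(\hat x_t)$. Convexity of $f$, and then of $\Phi$, gives

$$
A_k(f(x_k)-f^*)\le\sum_{t=1}^k\langle s_t,\nabla\Phi(\hat z_t)\rangle\le\frac1m\sum_{t=1}^k\big[\Phi(\hat z_t+ms_t)-\Phi(\hat z_t)\big].\tag{8}
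$$

Since $a_t^2/A_t\le1/L$, both $|s_t-s_{t-1}|_X$ and $|\hat s_t-s_t|_X$ are at most $B/(2L)$. Set $\hat z_t=z_0$ for $t\le0$. Apart from the error terms that define $\omega_t$, the vector $\hat z_{t-m}-\hat z_t-ms_t$ equals

$$
\sum_{i=t-m+1}^t(s_i-s_t)+(\hat s_t-s_t)-(\hat s_{t-m}-s_{t-m}).
$$

As $m(m-1)/2+2\le2m^2$, it follows that

$$
\Phi(\hat z_t+ms_t)\le\Phi(\hat z_{t-m})+\frac{Bm^2}L+a_k\omega_t.
$$

Substitute this into (8). The differences $\Phi(\hat z_{t-m})-\Phi(\hat z_t)$ sum to at most $m\Phi(z_0)$. Dividing by $A_k=k(k+3)/(4L)$ completes the proof. ∎

**Convergence.** Suppose that $\frac1k\sum_{t\le k}\xi_t\to0$ and $\hat\xi_k/k\to0$. Summation by parts gives $\omega_t=o(k)$, uniformly in $t\le k$ and in $m$. Taking $m=\lceil\varepsilon k\rceil$ and then letting $\varepsilon\to0$ shows that $f(x_k)\to f^*$. In particular, this holds almost surely for stationary ergodic errors with mean zero.

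**The simplex.** Take the simplex in $\mathbb R^n$, $n\ge2$, with $\psi=\frac12\|\cdot\|_2^2$ and independent $\mathcal N(0,\sigma^2I)$ errors. Then $\mathbb E\omega_t\le2\sigma\sqrt{2(m+2)\ln n}$. Optimizing over $m$ gives

$$
\mathbb Ef(x_k)-f^*=O\Big(\frac Bk+\Big(\frac{B\sigma^2\ln n}k\Big)^{1/3}\Big).
$$

The exponent is that of stochastic Frank–Wolfe with averaged gradients [17]. We do not claim that it is sharp for AXGD.

Gradient descent and the version of Nesterov's method in [6] have no such guarantee, because each outputs a projected gradient step of length $1/L$. For $f(x)=\frac L2\|x-x^*\|_2^2$, that output is the projection of $x^*-\xi/L$ onto $X$. Its expected error is positive and does not depend on $k$.

## 5 Conclusion

For errors described by their sums over intervals, Theorem 1.1 gives the exact trade-off between acceleration and noise tolerance. Among power laws, the two costs are additive precisely when $H>1/2$. Anchoring at every time scale attains the optimal rate on both sides of this threshold.

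Our lower bounds are Euclidean and high-dimensional, and against randomized methods they use errors that depend on the queries. The exact rates in other geometries remain open, as do those for randomized methods facing errors fixed in advance. We also do not know which logarithmic losses are necessary when $\varphi$ is unknown.

## A Omitted Proofs from Section 2

### A.1 Ordered Data

Suppose that $X$ has diameter at most $R$ and that query $t$ returns $\nabla f_t(x)$. Assume that, for every interval $I$, the field

$$
Z_I=\sum_{t\in I}(\nabla f_t-\nabla f)
$$

has norm at most $\varphi(|I|)$ and is $\varphi(|I|)/R$-Lipschitz on $X$. Then Corollary 2.5 holds with $5\varphi$ in place of $\varphi$.

To see this, let $B_{j,i}=\{p,\dots,q\}$. Let $Z_s$ be the field for the queries made in iterations $s,\dots,q$. Summation by parts gives

$$
bW_{j,i}=pZ_p(\hat x_p)+\sum_{s=p+1}^q\big[sZ_s(\hat x_s)-(s-1)Z_s(\hat x_{s-1})\big].
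$$

Since $\|\hat x_s-\hat x_{s-1}\|\le4R/s$, each bracket has norm at most $5\varphi(2^jb)$. Thus $\|W_{j,i}\|_*\le5N\varphi(2^jb)/b$, which is all that the corollary uses.

### A.2 Removing the Choice of $N$

Work under the assumptions of Section 2.6. Let $K=1+\log_2k$, and assume $k\ge2K^3$. Let $k'$ be the largest power of two not exceeding $k/(2K)$.

Run the method with weights (2) once for each $N\le k'$, using $k'$ queries per run. Replacing $(k,N)$ by $(k',\min\{N,k'\})$ increases $\alpha$ by a factor $O(K^2)$ and $\Gamma$ by a factor $O(K)$. By Theorem 2.7, one of the outputs therefore attains the bound of Theorem 1.1 up to logarithmic factors and an additive $\lambda R^2$.

Use the remaining queries to merge the outputs one at a time. To merge $x$ and $y$, bisect the segment $[x,y]$ a total of $K^2$ times, following the sign of the estimated derivative in direction $y-x$. Each estimate averages $b'=\lfloor k/(2K^3)\rfloor$ replies. Its error is at most

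$$
\varepsilon=R\,\varphi(b')/b'=O\big(K^3R\,\Gamma_k(1)\big).
$$

By convexity, the endpoints $x',y'$ of the final segment satisfy $f(x')\le f(x)+\varepsilon$ and $f(y')\le f(y)+\varepsilon$. Their values differ by at most $2^{-K^2}R\sup_X\|\nabla f\|_*$, and we keep $x'$. After at most $K$ merges, the value of the resulting point exceeds that of the best output by at most

$$
O\big(K^4R\,\Gamma_k(1)\big)+K2^{-K^2}R\sup_X\|\nabla f\|_*.
$$

The first term is within logarithmic factors of the optimal rate, and the second decays faster than any power of $k$.
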